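\documentclass[12pt]{article}
\usepackage[textwidth=16cm, textheight=22cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\setC}{\mathcal C}
\newcommand{\setA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Max Algebra, Strategy-proofness and Dictatorship in the Analytic Hierarchy Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the max-algebraic Analytic Hierarchy Process (AHP), each of several pairwise comparison matrices scores a weight vector by its largest relative error. We ask whether a common vector can be selected so that no expert gains by misreporting a matrix. We prove that, for $n\geq 3$ alternatives, every such rule with full range is a dictatorship. This holds even if the matrices are required to be arbitrarily close to transitive, and it fails if they are exactly transitive. More generally, we determine all finite linear Chebyshev approximation problems for which dictatorship is forced; for incomplete comparisons, it is forced precisely when the comparison graph is $2$-connected. We deduce that the best error guarantee of a non-manipulable rule is the generalised spectral radius raised to the power $3-2/n$. We also show that the gain from manipulation which a non-dictatorial rule has to permit lies between two positive powers of the max eigenvalue.
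\end{abstract}

\section{Introduction}
\label{sec:intro}

In Saaty's Analytic Hierarchy Process \cite{Saaty}, judgements about $n$ alternatives are recorded in a positive matrix $A=[A_{ij}]$ with $A_{ij}A_{ji}=1$, called a \emph{symmetrically reciprocal} matrix ({\it SR}-matrix). The aim is to find positive weights $w_1,\ldots,w_n$ whose ratios $w_i/w_j$ are close to the entries $A_{ij}$. If an exact fit exists, $A$ is \emph{transitive}. Elsner and van~den~Driessche \cite{EvdD1,EvdD2} measured the fit by
\begin{equation}
\label{eq:err}
e_A(w)=\max_{i,j}A_{ij}w_j/w_i .
\end{equation}
The least value of $e_A$ is the max eigenvalue $\mu(A)$, and $\mu(A)=1$ exactly when $A$ is transitive.

Benek Gursoy, Mason and Sergeev \cite{BMS} treated a family $\Psi=\{A_1,\ldots,A_m\}$ of {\it SR}-matrices by regarding $e_{A_1},\ldots,e_{A_m}$ as competing objectives. They characterised the families for which one vector minimises all the errors, identified the min-max error with the generalised spectral radius $\hmu(\Psi)$, and proved that some min-max optimal vector is Pareto optimal. Their last example shows that different optimal vectors can rank the alternatives differently, so a rule for choosing between them is still needed. Later work has given algebraic solutions of various weighted, lexicographic and bi-objective forms of the problem \cite{KrivSer,Kriv18,Kriv26}.

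When the matrices are supplied by different experts, the objective $e_{A_k}$ belongs to a person who also controls the data $A_k$. Manipulation is a recognised difficulty in the group AHP, and heuristics have been proposed to limit it \cite{Kul}. The following example shows how it arises in the max-algebraic setting.

\begin{example}
\label{ex:main}
Two experts hold opposite views on three alternatives:
$$A_1=\left[\begin{array}{ccc}1&8&8\\ 1/8&1&8\\ 1/8&1/8&1\end{array}\right],\qquad A_2=A_1^T .$$
Here $\mu(A_1)=\mu(A_2)=2$ and $\hmu(\Psi)=8$. Up to scaling, the only min-max optimal vector is $(1,1,1)$, at which both errors equal $8$. Suppose that the first expert replaces $8$ by $64$ and $1/8$ by $1/64$. The min-max optimal vector becomes $(4,2,1)$, and the true error $e_{A_1}$ falls to $4$.
\end{example}

A rule under which this never happens is called \emph{strategy-proof}. One such rule is a dictatorship, which always minimises the error of one fixed expert. Our main result is that for $n\geq3$ every strategy-proof rule that can return every weight vector is a dictatorship (Corollary \ref{cor:ahp}). No continuity, symmetry or optimality is assumed. The result covers all three notions of optimality in \cite{BMS}, and it remains true if only matrices with $\mu(A)\leq M$ are accepted, for any $M>1$. For $M=1$ it is false: there a max-algebraic sum of eigenvectors is strategy-proof and treats the experts equally (Proposition \ref{pro:sum}).

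We obtain this from a classification of all finite linear Chebyshev approximation problems (Theorem \ref{thm:main}). Dictatorship is forced if and only if the problem has dimension at least two and does not split into independent subproblems. We then draw two quantitative consequences for the AHP. A strategy-proof rule can keep all errors at or below $\hmu(\Psi)^{3-2/n}$, and the exponent cannot be lowered (Theorem \ref{thm:price}). Further, a non-dictatorial rule can limit the gain from misreporting $A$ to a factor $\mu(A)^2$, but not to an arbitrarily small power of $\mu(A)$ (Theorem \ref{thm:gap}). We return to Example \ref{ex:main} at the end of Section \ref{sec:approx}.

The model for such results is the theorem of Gibbard \cite{Gibbard} and Satterthwaite \cite{Satt} on unrestricted preferences. On restricted domains the answer varies. Non-dictatorial strategy-proof rules exist on a line \cite{Moulin}, for $\ell_q$ distances in any dimension (see \cite{GravinJia,Jia} for recent results), and for budgets with $\ell_1$ or Leontief preferences \cite{Freeman,Brandt}. Incentives in regression with other loss functions are studied in \cite{Dekel}. The closest impossibility theorems that we know are those of Border and Jordan \cite{BJ} and Zhou \cite{Zhou}. The former also shows that a small enlargement of a domain can force dictatorship. Both rely on quadratic preferences, whose ellipsoidal level sets can be tilted. In logarithmic coordinates, the level sets of \eqref{eq:err} are polytopes with finitely many possible facet normals, and an expert is indifferent along entire facets, so those theorems do not apply. In fact the conclusion depends on the error function, since it fails for logarithmic least squares (Remark \ref{rem:lls}).

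We use the language of option sets from Barber\`a and Peleg \cite{BP}. The passage from two experts to many is a standard one (see \cite{ACS}), and the spreading of power from one comparison to another follows the pattern of Arrow's proof \cite{Arrow}. The main work lies in the local arguments of Section \ref{sec:two}, which deal with the indifferences.

\section{Notation and Mathematical Background}
\label{sec:prelim}

Let $V$ be a real vector space of dimension $d\geq1$. Let $\Phi$ be a finite family of nonzero linear functionals that spans $V^*$ and is grouped into pairs $\alpha,-\alpha$. Repeated functionals are allowed and count as different members. We give $V$ the norm $\|z\|=\max_{\alpha\in\Phi}\alpha(z)$.

A \emph{judgement} is a function $a:\Phi\to\RR$ with $a(-\alpha)=-a(\alpha)$. Its Chebyshev error at $x\in V$, its least error and its optimal set are
$$c_a(x)=\max_{\alpha\in\Phi}\bigl(a(\alpha)-\alpha(x)\bigr),\qquad \lambda(a)=\min_{x\in V}c_a(x),\qquad \setC_a=\{x\mid c_a(x)=\lambda(a)\}.$$
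A functional attaining the maximum is \emph{tight} for $a$ at $x$. We identify a point $p\in V$ with the \emph{transitive} judgement $\alpha\mapsto\alpha(p)$, so that $c_p(x)=\|x-p\|$ and $\lambda(p)=0$. By the triangle inequality,
\begin{equation}
\label{eq:tri}
\bigl|\,c_a(x)-\|x-y\|\,\bigr|\leq c_a(y)\qquad(x,y\in V).
\end{equation}
In particular, the convex function $c_a$ has compact sublevel sets.

To recover the AHP, let $G$ be a connected graph on $\{1,\ldots,n\}$ whose edges are the pairs that are compared. Take $V=\RR^n/\RR\mathbf 1$, and let $\Phi$ consist of the functionals $x\mapsto x_i-x_j$ with $i,j$ adjacent. An {\it SR}-matrix on $G$, with zeros in place of the missing entries, gives the judgement $a_{ij}=\log A_{ij}$. For $x=\log w$ we have
$$c_a(x)=\log e_A(w),\qquad \lambda(a)=\log\mu(A),$$
and $\lambda(a)$ is the maximum cycle mean of $[a_{ij}]$; see \cite{Butkovic,EvdD2}. Weight vectors are always taken up to a positive multiple.

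\begin{definition}
\label{def:rule}
Let $0<\eps\leq\infty$ and $\setA_\eps=\{a\mid\lambda(a)\leq\eps\}$. A \emph{rule} for $m$ experts is a map $f:\setA_\eps^m\to V$. For $\theta\geq0$, it is \emph{$\theta$-strategy-proof} if
$$c_{a_k}\bigl(f(a_1,\ldots,a_k,\ldots,a_m)\bigr)\leq c_{a_k}\bigl(f(a_1,\ldots,a'_k,\ldots,a_m)\bigr)+\theta\lambda(a_k)$$
for all $k$ and all $a_1,\ldots,a_m,a'_k\in\setA_\eps$. It is \emph{strategy-proof} if this holds with $\theta=0$, and \emph{unanimous} if $f(p,\ldots,p)=p$ for all $p\in V$. Expert $k$ is a \emph{dictator} if $f(a_1,\ldots,a_m)\in\setC_{a_k}$ always. A set of experts is \emph{decisive} if, for every $p\in V$, the outcome is $p$ whenever all its members report $p$.
\end{definition}

Under a $\theta$-strategy-proof rule, an expert with a transitive judgement can gain nothing at all. Hence:
\begin{equation}
\label{eq:keep}
\text{if the outcome is $x$ and one report is changed to $x$, the outcome remains $x$.}
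\end{equation}
It follows that such a rule is onto if and only if it is unanimous. Under a strategy-proof rule a decisive expert is a dictator, since he could report a point of his optimal set.

We call $\Phi$ \emph{decomposable} if it can be split into nonempty families $\Phi_1,\Phi_2$ with $V^*=\spn\Phi_1\oplus\spn\Phi_2$. A \emph{circuit} is a minimal linearly dependent family $\gamma_0,\ldots,\gamma_s$ taken from distinct pairs of $\Phi$. It is \emph{positive} if $\sum_i\kappa_i\gamma_i=0$ with all $\kappa_i>0$. Every circuit can be made positive by changing signs, keeping the sign of one prescribed member. We use two standard facts about matroids \cite[Chapter 4]{Oxley}. If $\Phi$ is indecomposable, then any two of its pairs are represented in a common circuit. For a connected graph $G$ with $n\geq3$, the family $\Phi$ is indecomposable if and only if $G$ is $2$-connected.

The next lemma is a form of the known result on bounded regions of hyperplane arrangements and bipolar orientations of graphs. We include a proof for completeness.

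\begin{lemma}[cf. \cite{GZ}]
\label{lem:cone}
Let $\Phi$ be indecomposable, $d\geq2$ and $\alpha\in\Phi$. There is a family $T\subset\Phi\setminus\{\alpha,-\alpha\}$ such that the cone
$$K=\{z\in V\mid \beta(z)\geq0\text{ for all }\beta\in T\}$$
has nonempty interior and $\alpha(z)>0$ for all nonzero $z\in K$.
\end{lemma}
\begin{proof}
We enlarge $T$ step by step, preserving two properties: $\alpha$ is a linear combination of all members of $T$ with positive coefficients, and some $z$ satisfies $\beta(z)>0$ for all $\beta\in T$. To start, remove $-\alpha$ from a positive circuit containing it.

Suppose that $W=\spn T$ is not $V^*$. By indecomposability, the members of $\Phi$ outside $W$ span a subspace that meets $W$ nontrivially. Choose a minimal family $\beta_1,\ldots,\beta_s$ of such members whose span meets $W$ nontrivially. By minimality they are independent and satisfy, up to a multiple, exactly one linear relation modulo $W$, in which no coefficient vanishes. After changing signs, $\omega=\sum_i\kappa_i\beta_i$ is a nonzero element of $W$, with all $\kappa_i>0$. Perturbing $z$ and, if necessary, negating all the $\beta_i$, we may assume that $\omega(z)>0$.

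For small $\delta>0$, the identity $\alpha=(\alpha-\delta\omega)+\delta\sum_i\kappa_i\beta_i$ gives the first property for $T\cup\{\beta_1,\ldots,\beta_s\}$. By adding to $z$ a vector annihilated by $W$, we can give the $\beta_i(z)$ any values with $\sum_i\kappa_i\beta_i(z)=\omega(z)$, and in particular positive values. This gives the second property. Once $T$ spans $V^*$, the two properties imply the lemma.
\end{proof}

Our proofs test a rule on judgements of one simple form. Let $x\in V$ and $r>0$, and let $T\subset\Phi$ be nonempty with $T\cap(-T)=\emptyset$. We write $b=[x,T,r]$ for the judgement such that $b(\alpha)-\alpha(x)$ equals $r$ on $T$, equals $-r$ on $-T$, and vanishes elsewhere. Then $c_b(x)=r$, so $b\in\setA_\eps$ when $r\leq\eps$. All values of $r$ below are understood to be small enough for the judgements concerned to lie in $\setA_\eps$. Directly from the definition,
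\begin{equation}
\label{eq:local}
c_b(x+z)\geq r-\min_{\alpha\in T}\alpha(z),\quad\text{with equality if }\|z\|<r/2 .
\end{equation}
When $\|z\|<r/2$, the tight functionals are exactly the members of $T$ that attain this minimum. Combining \eqref{eq:local} with \eqref{eq:tri}, we obtain
\begin{equation}
\label{eq:level}
c_b(x+z)\leq r\quad\Longrightarrow\quad\|z\|\leq 2r\ \text{ and }\ \alpha(z)\geq0\text{ for all }\alpha\in T .
\end{equation}
If $c_b(x+z)<r$, then $\alpha(z)>0$ for all $\alpha\in T$.

\section{Strategy-proof Rules for Two Experts}
\label{sec:two}

Throughout this section, $\Phi$ is indecomposable, $d\geq2$, and $f:\setA_\eps^2\to V$ is unanimous and strategy-proof. Every definition and statement also applies with the two experts interchanged.

\subsection{Option Sets}

The outcomes available to one expert, given the report of the other, form the \emph{option sets}
$$O_1(b)=\{f(a,b)\mid a\in\setA_\eps\},\qquad O_2(a)=\{f(a,b)\mid b\in\setA_\eps\}.$$
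Strategy-proofness says that $f(a,b)$ minimises $c_a$ over $O_1(b)$ and minimises $c_b$ over $O_2(a)$.

\begin{lemma}
\label{lem:basic}
The set $O_2(a)$ is closed and meets $\setC_a$.
\end{lemma}
\begin{proof}
The point $f(a,x)$ is a nearest point of $O_2(a)$ to $x$, so it equals $x$ whenever $x$ lies in the closure of $O_2(a)$. If $p\in\setC_a$, then $c_a(f(a,p))\leq c_a(f(p,p))=\lambda(a)$.
\end{proof}

The following lemma is our main tool. It says that if the second expert can reach a polyhedron with normals in $\Phi$, then he can reach it at the least possible error for the first.

\begin{lemma}
\label{lem:reach}
Let $J\subset\Phi$, and let $P=\{x\mid\beta(x)\geq t_\beta\text{ for all }\beta\in J\}$ have nonempty interior. If $O_2(a)$ meets $P$, then it contains a point that minimises $c_a$ over $P$.
\end{lemma}
\begin{proof}
Let $u$ minimise $c_a$ over the closed set $O_2(a)\cap P$, and suppose that it does not minimise $c_a$ over $P$. Then $c_a(y)<c_a(u)$ for some interior point $y$ of $P$. The family
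$$T=\{\alpha\in\Phi\mid\alpha(y-u)>0\}$$
contains every functional that is tight for $a$ at $u$, and every $\beta\in J$ with $\beta(u)=t_\beta$. Put $b=[u,T,r]$. Applying \eqref{eq:local} to a small positive multiple of $y-u$, we see that $\lambda(b)<r$.

By Lemma \ref{lem:basic} there is a point $v\in O_1(b)\cap\setC_b$. It satisfies $\|v-u\|\leq2r$ and $\alpha(v-u)>0$ for all $\alpha\in T$. Hence $c_a(v)<c_a(u)$ if $r$ is small enough.

Now let $x=f(a,b)$. As $v\in O_1(b)$, we have $c_a(x)\leq c_a(v)<c_a(u)$. As $u\in O_2(a)$, we have $c_b(x)\leq c_b(u)=r$, so \eqref{eq:level} gives $x\in P$ if $r$ is small enough. Since $x\in O_2(a)$, this contradicts the choice of $u$.
\end{proof}

\subsection{Blocking and Circuits}

We next consider situations in which an expert would benefit from any small change that increases one functional, but cannot obtain such a change.

\begin{definition}
\label{def:block}
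Expert $2$ is \emph{blocked for $\alpha$ at} $x$ if there is $b\in\setA_\eps$ such that $x\in O_1(b)$ and $\alpha$ is the only tight functional for $b$ at $x$. He is \emph{blocked for $\alpha$ on} a nonempty open set $\Omega$ if a single $b$ has these properties for all $x\in\Omega$.
\end{definition}

\begin{lemma}
\label{lem:block}
Let $\alpha\in\Phi$.
\begin{itemize}
\item[(i)] If expert $2$ is blocked for $\alpha$ at $x$, then he is blocked for $\alpha$ on a nonempty open subset of any neighbourhood of $x$.
\item[(ii)] Suppose that expert $2$ is blocked for $\alpha$ on $\Omega$. Let $a\in\setA_\eps$ be such that $\alpha$ is constant on $\setC_a$, and let $p\in\setC_a\cap\Omega$. Then $\alpha(x)\leq\alpha(p)$ for all $x\in O_2(a)\cap\Omega$.
\end{itemize}
\end{lemma}
\begin{proof}
In both parts, let $b$ be as in Definition \ref{def:block}.

(i): Take $K$ from Lemma \ref{lem:cone}. Let $N$ be an open neighbourhood of $x$, as small as we wish, on which $\alpha$ is the only tight functional for $b$. Let $y$ belong to the nonempty open set $N\cap(x+\operatorname{int}K)$. The polyhedron $y-K$ contains the point $x$ of $O_1(b)$. For nonzero $z\in K$,
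$$c_b(y-z)\geq b(\alpha)-\alpha(y)+\alpha(z)>c_b(y).$$
Thus $y$ is the only minimiser of $c_b$ over $y-K$, and Lemma \ref{lem:reach} gives $y\in O_1(b)$.

(ii): As $p\in O_1(b)$, the point $u=f(a,b)$ lies in $\setC_a$, so $\alpha(u)=\alpha(p)$. For $x\in O_2(a)\cap\Omega$,
\[b(\alpha)-\alpha(x)=c_b(x)\geq c_b(u)\geq b(\alpha)-\alpha(p).\qedhere\]
\end{proof}

It is not obvious that blocking ever occurs, because a rule might always choose points at which several functionals are tight. The next lemma shows that it occurs in every open set.

\begin{lemma}
\label{lem:dich}
Let $\alpha\in\Phi$. Every nonempty open set $\Omega$ contains a point at which either expert $1$ is blocked for $-\alpha$ or expert $2$ is blocked for $\alpha$.
\end{lemma}
\begin{proof}
Take $T$ and $K$ from Lemma \ref{lem:cone}. Choose $p$ and $r$ so that the closed ball of radius $4r$ about $p$ lies in $\Omega$, and put $b=[p,T,r]$. As $K$ has interior points, \eqref{eq:local} shows that $p\notin\setC_b$. Let $q$ be a nearest point of $\setC_b$ to $p$; then $\|q-p\|\leq2r$.

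Put $a=[q,-T,r]$. Then $c_a(q-z)=c_b(p+z)$ for all $z$, so $\setC_a=p+q-\setC_b$, and this set contains $p$. The sets $\setC_a$ and $\setC_b$ are disjoint. Indeed, otherwise convexity would give $(p+q)/2\in\setC_b$, contrary to the choice of $q$. Since $f(a,b)$ cannot lie in both sets, we have $p\notin O_1(b)$ or $q\notin O_2(a)$.

Suppose that $p\notin O_1(b)$, and put $a'=[p,T\cup\{-\alpha\},5r]$. By Lemma \ref{lem:cone}, every nonzero $z$ makes some member of $T\cup\{-\alpha\}$ negative. It follows from \eqref{eq:local} and convexity that $\setC_{a'}=\{p\}$, so $p\in O_2(a')$ by Lemma \ref{lem:basic}. Write $f(a',b)=p+z$. Then $c_b(p+z)\leq c_b(p)=r$, whence $z\in K$ and $\|z\|\leq2r$. Moreover $z\neq0$, because $p\notin O_1(b)$. Therefore
$$-\alpha(z)<0\leq\beta(z)\qquad\text{for all }\beta\in T .$$
As $\|z\|<5r/2$, the only tight functional for $a'$ at $p+z$ is $-\alpha$. So expert $1$ is blocked for $-\alpha$ at $p+z\in\Omega$.

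If $q\notin O_2(a)$, interchange the experts and replace $p,T,\alpha$ by $q,-T,-\alpha$. The same argument gives a point within distance $2r$ of $q$ at which expert $2$ is blocked for $\alpha$.
\end{proof}

Circuits restrict the ways in which both experts can be blocked.

\begin{lemma}
\label{lem:excl}
Let $\gamma_0,\ldots,\gamma_s$ be a positive circuit. There is no nonempty open set $\Omega$ on which expert $1$ is blocked for $\gamma_0$ and expert $2$ is blocked for $\gamma_1$.
\end{lemma}
\begin{proof}
Suppose that there is. Choose $p$ and $r$ so that the closed ball of radius $3r$ about $p$ lies in $\Omega$, and put $a=[p,\{-\gamma_0,\ldots,-\gamma_s\},r]$. By \eqref{eq:local},
\begin{equation}
\label{eq:circ}
c_a(p+z)\geq r+\max_i\gamma_i(z),\quad\text{with equality if }\|z\|<r/2 .
\end{equation}
As the circuit is positive, $\max_i\gamma_i(z)\geq0$, with equality only if all $\gamma_i(z)$ vanish. Hence $p\in\setC_a$, and $\gamma_1$ is constant on $\setC_a$.

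Since $\gamma_1,\ldots,\gamma_s$ are independent, there is a point $q$ with $\|q-p\|<r/2$ and
$$\gamma_1(q-p)=\cdots=\gamma_s(q-p)=\delta>0 .$$
Then $\gamma_0(q-p)<0$ and $c_a(q)=r+\delta$. Let $x=f(a,q)$. By unanimity $q\in O_1(q)$, so $c_a(x)\leq r+\delta$. From \eqref{eq:circ} we get $\gamma_i(x)\leq\gamma_i(q)$ for $1\leq i\leq s$. From \eqref{eq:tri} we get $\|x-p\|\leq 2r+\delta<3r$, so $x\in\Omega$.

Now apply Lemma \ref{lem:block}(ii) to $x\in O_2(a)$ and to $x\in O_1(q)$. This gives
$$\gamma_1(x)\leq\gamma_1(p)<\gamma_1(q),\qquad \gamma_0(x)\leq\gamma_0(q).$$
Thus all the numbers $\gamma_i(x-q)$ are nonpositive and one is negative. This is impossible for a positive circuit.
\end{proof}

We can now settle the case of two experts.

\begin{proposition}
\label{pro:two}
The rule $f$ has a dictator.
\end{proposition}
\begin{proof}
Start with any nonempty open subset of $V$, and consider in turn the finitely many pairs consisting of an expert and a functional. Whenever that expert is blocked for that functional at some point of the current set, shrink the set using Lemma \ref{lem:block}(i). We arrive at a nonempty open set $\Omega$ such that blocking at a point of $\Omega$ implies blocking on $\Omega$. Let $\Sigma$ be the family of functionals for which expert $1$ is blocked on $\Omega$. Lemma \ref{lem:dich} shows that
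\begin{equation}
\label{eq:alt}
-\alpha\notin\Sigma\quad\Longrightarrow\quad\text{expert $2$ is blocked for $\alpha$ on $\Omega$.}
\end{equation}
By Lemma \ref{lem:excl}, distinct members $\alpha,\beta$ of a positive circuit therefore satisfy
\begin{equation}
\label{eq:spread}
\alpha\in\Sigma\quad\Longrightarrow\quad-\beta\in\Sigma .
\end{equation}

Suppose that $\alpha\in\Sigma$. As $d\geq2$, some member of $\Phi$ is not proportional to $\alpha$, so $\alpha$ lies in a positive circuit with at least two further members $\beta,\gamma$. Applying \eqref{eq:spread} to this circuit and to its negative, we obtain successively $-\beta\in\Sigma$, $\gamma\in\Sigma$ and $-\alpha\in\Sigma$. Thus $\Sigma=-\Sigma$. Since any two pairs are represented in a common circuit, \eqref{eq:spread} now shows that $\Sigma=\Phi$ or $\Sigma=\emptyset$. In view of \eqref{eq:alt}, one of the experts is blocked on $\Omega$ for every functional.

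Say this is expert $2$, and let $p\in\Omega$. Lemma \ref{lem:block}(ii) gives $O_2(p)\cap\Omega=\{p\}$. Suppose that $O_2(p)$ contains a point $x\neq p$, and choose $\alpha$ with $\alpha(x)>\alpha(p)$. For small $t>0$, Lemma \ref{lem:reach} shows that $O_2(p)$ contains a nearest point to $p$ of the half-space $\{y\mid\alpha(y)\geq\alpha(p)+t\}$. These points differ from $p$ and tend to $p$ as $t\to0$, which is a contradiction. Hence $O_2(p)=\{p\}$, and we say that expert $1$ can \emph{impose} $p$.

So every nonempty open set contains infinitely many points that one expert can impose. If expert $1$ can impose $p$ and expert $2$ can impose $q$, then $p=f(p,q)=q$. The expert in question is therefore the same for all open sets, say expert $1$. Then $c_a(f(a,b))\leq c_a(p)$ for a dense set of points $p$, and so $f(a,b)\in\setC_a$.
\end{proof}

\section{Dictatorship and the AHP}
\label{sec:main}

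We first pass from two experts to $m$. The parameter $\theta$ is included for use in Section \ref{sec:approx}.

\begin{lemma}[cf. \cite{ACS}]
\label{lem:many}
Let $m\geq2$ and $\theta\geq0$. Suppose that every unanimous $m\theta$-strategy-proof rule $\setA_\eps^2\to V$ has a decisive expert. Then so does every unanimous $\theta$-strategy-proof rule $f:\setA_\eps^m\to V$.
\end{lemma}
\begin{proof}
Take two disjoint nonempty groups of experts. Let the first group report $a$ and the second report $b$, and fix any remaining reports. The resulting function of $(a,b)$ is $m\theta$-strategy-proof, as we see by changing the reports within a group one at a time.

Apply this first to a nonempty proper set $S$ of experts and its complement. We obtain a unanimous rule $f_S$, which has a decisive expert. Suppose that this is the first. If the members of $S$ report $p$, the others report arbitrarily and the outcome is $x$, then \eqref{eq:keep} gives $x=f_S(p,x)=p$. Thus $S$ is decisive. In the other case its complement is decisive.

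The set of all experts is decisive and the empty set is not. Let $S$ be a minimal decisive set, and suppose that $|S|\geq2$. Choose $k\in S$. Let $g(a,b)$ be the outcome when $k$ reports $a$, the rest of $S$ report $b$, and everyone else reports the point $0$. The rule $g$ is unanimous, so it has a decisive expert. Fix $p\neq0$. If $g(p,0)=p$, then the complement of $\{k\}$ is not decisive, so $\{k\}$ is. If $g(0,p)=p$, then $S\setminus\{k\}$ is decisive for the same reason. Both cases contradict minimality.
\end{proof}

The following is the main result of the paper.

\begin{theorem}
\label{thm:main}
Let $m\geq2$ and $0<\eps\leq\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] Every strategy-proof rule from $\setA_\eps^m$ onto $V$ has a dictator;
\item[(ii)] $d\geq2$ and $\Phi$ is indecomposable.
\end{itemize}
\end{theorem}
\begin{proof}
(ii)$\Rightarrow$(i): The rule is unanimous by \eqref{eq:keep}. Proposition \ref{pro:two} and Lemma \ref{lem:many} with $\theta=0$ give a decisive expert, who is a dictator.

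(i)$\Rightarrow$(ii): If $d=1$, each $c_a$ decreases strictly up to a unique minimiser and increases strictly after it. The rule that returns the largest of the reported minimisers is onto and strategy-proof (cf. \cite{Moulin}), and it has no dictator.

If $\Phi$ is decomposable, then $V=V_1\oplus V_2$, where both summands are nonzero, $\Phi_1$ vanishes on $V_2$ and $\Phi_2$ vanishes on $V_1$. Accordingly $c_a(x_1+x_2)=\max\{c^1_a(x_1),c^2_a(x_2)\}$. For $k=1,2$, let $x_k$ be a minimiser of $c^k_{a_k}$ that depends only on $a_k$, and return $x_1+x_2$. This rule is onto and strategy-proof. It has no dictator, as is seen from transitive reports that differ pairwise in both components.
\end{proof}

For pairwise comparisons, the theorem reads as follows.

\begin{corollary}
\label{cor:ahp}
Let $G$ be a connected comparison graph on $n\geq3$ alternatives, and let $1<M\leq\infty$. Suppose that $m\geq2$ experts report {\it SR}-matrices on $G$ with $\mu(A_k)\leq M$. If $G$ is $2$-connected, and in particular if it is complete, then for every onto strategy-proof rule $f$ there is an index $k$ such that
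$$e_{A_k}\bigl(f(A_1,\ldots,A_m)\bigr)=\mu(A_k)\qquad\text{for all reports }A_1,\ldots,A_m .$$
If $G$ has a cut vertex, there is an onto strategy-proof rule with no such index.
\end{corollary}

Each notion of optimality in \cite{BMS} singles out $p$ when all experts report the transitive judgement $p$. This gives the next statement.

\begin{corollary}
\label{cor:opt}
In the setting of Corollary \ref{cor:ahp}, let $G$ be $2$-connected. A strategy-proof rule has a dictator if it returns a globally optimal vector whenever one exists, or if it always returns a min-max optimal vector, or if it always returns a weakly Pareto optimal vector.
\end{corollary}

Pareto optimal strategy-proof rules do exist: minimise $e_{A_1}$, then minimise $e_{A_2}$ among the minimisers, and so on. Min-max optimal ones do not exist for the complete graph, as the next section shows.

\begin{remark}
\label{rem:lls}
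For the complete graph, the least squares error $\sum_{i,j}(a_{ij}-x_i+x_j)^2$ is an increasing function of the Euclidean distance in $V$ from $x$ to the vector of row means of $[a_{ij}]$. Taking the coordinatewise lower median of these vectors in a fixed orthonormal basis is onto and strategy-proof for that error \cite{BJ}. So Corollary \ref{cor:ahp} has no analogue for logarithmic least squares.
\end{remark}

\section{Error Guarantees and the Generalised Spectral Radius}
\label{sec:price}

In this section $G$ is complete. We recall from \cite[Section 4]{BMS} that
\begin{equation}
\label{eq:gsr}
\hmu(\Psi)=\min_{w>0}\max_{1\leq k\leq m}e_{A_k}(w).
\end{equation}
In the spirit of Procaccia and Tennenholtz \cite{PT}, we ask how close a strategy-proof rule can come to this value. The optimal set of a dictator may be large, so we first find a suitably central point in it.

\begin{lemma}
\label{lem:centre}
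Let $\kappa=2-2/n$. For every judgement $a$ there is $x\in\setC_a$ such that $\|x-y\|\leq\kappa\,c_a(y)$ for all $y\in V$.
\end{lemma}
\begin{proof}
Write $\lambda=\lambda(a)$. We have to solve the inequalities
$$x_i-x_j\geq a_{ij}-\lambda,\qquad x_i-x_j\geq y_i-y_j-\kappa\,c_a(y)\qquad(i\neq j,\ y\in V).$$
A lower bound of the second kind is at most $a_{ij}-(\kappa-1)c_a(y)$, so the lower bounds for each pair $(i,j)$ have a finite supremum. A system of difference inequalities is solvable if no cycle has positive weight. It therefore suffices to take a cycle of length at most $n$, choose one lower bound for each of its arcs, and show that their sum is nonpositive.

If all the chosen bounds are of the first kind, this holds because $\lambda$ is the maximum cycle mean. Otherwise, among the vectors $y$ that occur, take one for which $r=c_a(y)$ is least, and let $e$ be its arc. Subtracting this vector from $a$ and from all the chosen vectors does not alter the sum, so we may assume that it is $0$. Then $|a_{ij}|\leq r$ for all $i,j$, and the bound on $e$ is $-\kappa r$. The bound on any other arc $(i,j)$ is at most
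$$a_{ij}-\min\{\lambda,(\kappa-1)r\}.$$
If $\lambda\geq(\kappa-1)r$, these other bounds add up to at most $(n-1)(2-\kappa)r=\kappa r$. If $\lambda<(\kappa-1)r$, we use the fact that the sum of $a_{ij}-\lambda$ over the whole cycle is nonpositive. The other bounds then add up to at most $\lambda-a_e\leq\lambda+r<\kappa r$.
\end{proof}

\begin{theorem}
\label{thm:price}
Let $n\geq3$, $m\geq2$ and $1<M\leq\infty$, and consider {\it SR}-matrices with $\mu(A_k)\leq M$. There is a strategy-proof rule $f$ satisfying
$$\max_{1\leq k\leq m}e_{A_k}\bigl(f(A_1,\ldots,A_m)\bigr)\leq\hmu(\Psi)^{\rho}\qquad\text{for all reports }A_1,\ldots,A_m$$
if and only if $\rho\geq3-2/n$.
\end{theorem}
\begin{proof}
``If'': Return a point $x\in\setC_{a_1}$ as in Lemma \ref{lem:centre}, chosen using $a_1$ alone. This rule is strategy-proof. If $y$ is min-max optimal, then \eqref{eq:tri} and \eqref{eq:gsr} give
$$c_{a_k}(x)\leq c_{a_k}(y)+\|x-y\|\leq(3-2/n)\log\hmu(\Psi).$$

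``Only if'': The bound forces unanimity, so by Corollary \ref{cor:ahp} there is a dictator. Let him report the judgement $a$ with $a_{ij}=r$ for all $i<j$, where $0<r<\log M$. Let all the others report $b=-a$. Since $c_a(0)=c_b(0)=r$ and $c_a+c_b\geq2r$, we have $\log\hmu(\Psi)=r$.

The cycle $1,2,\ldots,n,1$ has mean $(1-2/n)r$ in $a$. At the point with coordinates $x_i=-2ri/n$,
$$|a_{ij}-x_i+x_j|=r\,|1-2(j-i)/n|\leq(1-2/n)r\qquad(i<j).$$
Hence $\lambda(a)=(1-2/n)r$. Every arc of this cycle must be tight at every point of $\setC_a$, so $\setC_a=\{x\}$ and the outcome is $x$. Finally, $c_b(x)\geq b_{n1}-x_n+x_1=(3-2/n)r$.
\end{proof}

\section{Approximate Strategy-proofness and the Max Eigenvalue}
\label{sec:approx}

We now ask how much manipulation has to be tolerated in order to avoid a decisive expert. For the complete graph, max algebra provides a simple rule that treats all experts alike. To each {\it SR}-matrix $A$ assign a minimiser $v(A)$ of $e_A$, for instance a max eigenvector. Following Belton and Gear \cite{BG}, scale it so that its largest entry is $1$. Then return the entrywise maximum
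\begin{equation}
\label{eq:sum}
v(A_1)\oplus\cdots\oplus v(A_m).
\end{equation}

\begin{proposition}
\label{pro:sum}
Let $m\geq2$. The rule \eqref{eq:sum} is unanimous and $2$-strategy-proof, and it has no decisive expert. Thus no misreport reduces $e_{A_k}$ by a factor greater than $\mu(A_k)^2$, and the rule is strategy-proof on transitive matrices.
\end{proposition}
\begin{proof}
Unanimity is clear, and symmetry between the experts excludes a decisive one. Let $p=\log v(A_k)$, and let $q$ be the entrywise maximum of the vectors $\log v(A_l)$ with $l\neq k$. Both vectors have largest entry $0$; let $j$ be an index with $p_j=0$.

Any outcome $y$ available to expert $k$ satisfies $y\geq q$ and $y_j-p_j\leq0$. Hence
$$\|y-p\|=\max_i(y_i-p_i)-\min_i(y_i-p_i)\geq\max_i(q_i-p_i).$$
The truthful outcome $x$ has $x_i-p_i=\max\{q_i-p_i,0\}$ and $x_j=p_j$. As $\max_i(q_i-p_i)\geq0$, it attains this bound. Using \eqref{eq:tri} twice,
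\[c_{a_k}(x)\leq\|x-p\|+\lambda(a_k)\leq\|y-p\|+\lambda(a_k)\leq c_{a_k}(y)+2\lambda(a_k).\qedhere\]
\end{proof}

So the hypothesis $M>1$ in Corollary \ref{cor:ahp} is necessary. Our last theorem shows that a gain of some fixed power of $\mu(A_k)$ cannot be avoided.

\begin{theorem}
\label{thm:gap}
Let $\Phi$ be indecomposable and $d\geq2$. There is $\theta>0$, depending only on $\Phi$, such that for all $m\geq2$ and $0<\eps\leq\infty$, every $(\theta/m)$-strategy-proof rule from $\setA_\eps^m$ onto $V$ has a decisive expert.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:many}, it suffices to find $\theta$ such that all unanimous $\theta$-strategy-proof rules for two experts have a decisive expert. Suppose instead that for each positive integer $\nu$ there is a unanimous $(1/\nu)$-strategy-proof rule $f_\nu:\setA_{\eps_\nu}^2\to V$ without one. We rescale these rules and pass to a limit.

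Fix $\nu$. Transitive judgements satisfy the incentive inequalities exactly, so the option sets of $f_\nu$ are closed, as in Lemma \ref{lem:basic}. There is a point $p$ that neither expert can impose. Otherwise one expert could impose two points, the other could then impose none, and the first would be decisive.

We claim that $O_2(p)$ contains a point at distance exactly $t$ from $p$ for all small $t>0$. Let $x$ be nearest to $p$ among the points of $O_2(p)$ at distance at least $t$, and suppose that $\|x-p\|>t$. Let $q$ lie on the segment from $x$ to $p$ at a small distance $\delta>0$ from $x$, and put $y=f_\nu(p,q)$. The incentives of the two experts give
$$\|y-q\|\leq\delta,\qquad\|y-p\|\leq\|q-p\|<\|x-p\| .$$
For small $\delta$ this contradicts the choice of $x$, and the claim follows. The same claim holds for $O_1(p)$. By \eqref{eq:keep}, there are $t>0$ with $t\leq\eps_\nu/\nu$ and unit vectors $u_\nu,v_\nu$ such that the rule
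$$g_\nu(a,b)=\bigl(f_\nu(p+ta,\,p+tb)-p\bigr)/t$$
satisfies $g_\nu(0,u_\nu)=u_\nu$ and $g_\nu(v_\nu,0)=v_\nu$. This rule is defined on $\setA_\nu^2$, and it is unanimous and $(1/\nu)$-strategy-proof.

For fixed $a$ and $b$, the points $g_\nu(a,b)$ are defined for all large $\nu$ and remain bounded. Indeed, for $q\in\setC_b$,
$$c_b(g_\nu(q,b))\leq2\lambda(b),\qquad c_a(g_\nu(a,b))\leq c_a(g_\nu(q,b))+\lambda(a).$$
Take limits along a free ultrafilter on the positive integers. We obtain a unanimous strategy-proof rule $g:\setA_\infty^2\to V$ and unit vectors $u,v$. Since $\|g_\nu(0,u)-u\|\leq\|u_\nu-u\|$, we have $g(0,u)=u$. Similarly $g(v,0)=v$. Thus $g$ has no dictator, which contradicts Proposition \ref{pro:two}.
\end{proof}

\begin{example}[Example \ref{ex:main} Revisited]
The errors $e_{A_1}$ and $e_{A_2}$ have the unique normalised minimisers $(1,\frac14,\frac1{16})$ and $(\frac1{16},\frac14,1)$. By Corollary \ref{cor:ahp}, every onto strategy-proof rule returns one of them. The error of the other expert is then $128=8^{7/3}$, which is the bound of Theorem \ref{thm:price}.

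The rule \eqref{eq:sum} returns $(1,\frac14,1)$, where both errors equal $32$. If the first expert reports the all-ones matrix instead, the outcome is $(1,1,1)$ and his error is $8$. The gain is a factor of $4=\mu(A_1)^2$, so the bound in Proposition \ref{pro:sum} is attained.
\end{example}

\section{Conclusions and Future Work}
\label{sec:conclus}

We have shown that, in the multi-objective max-algebraic AHP of \cite{BMS}, no rule with full range can compromise between the experts and also make truthful reporting optimal for each of them. This is a case of a dichotomy for all finite linear Chebyshev problems (Theorem \ref{thm:main}). For complete comparisons the obstruction comes entirely from the failure of transitivity, and any positive amount of it suffices. The two spectral quantities of the theory describe the consequences: the best power of $\hmu(\Psi)$ that a strategy-proof rule can guarantee is $3-2/n$, and the unavoidable gain under a rule with no decisive expert lies between $\mu(A_k)^{\theta/m}$ and $\mu(A_k)^2$.

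The constant $\theta$ in Theorem \ref{thm:gap} comes from a compactness argument. We know neither its best value nor whether it can be chosen independently of $n$. We have also considered only deterministic rules and real entries of unrestricted size. Randomised rules, and judgements confined to a discrete scale such as Saaty's, remain to be studied.

\end{document}
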